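# The Strong Converse Fails for a Multiple-Access Channel with Correlated Helpers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmission of correlated sources over a discrete memoryless Multiple-Access Channel (MAC) is studied when the receiver reconstructs only one of the sources. We show that the strong converse can fail for this problem. The example has four transmitters, uniform sources tied by two additive common parts, and a deterministic channel with finite but very large alphabets. It has no feedback, conferencing, relay or cost constraint. A structured code achieves error probability at most $1/2$ at a rate strictly above every rate achievable with vanishing error. If one transmitter may tell two others a single bit per block, the same rate is achieved with zero error. The case in which all sources are reconstructed is not settled here.

## I. Introduction

In the classical memoryless problems, the optimal rate is a sharp threshold: above it, the probability of error tends to one. This is the strong converse. It was proved for the MAC with independent messages by Dueck [1] and Ahlswede [2], for source coding with one helper in [3], and for further problems in [4]. These proofs pass through a single-letter formula for the optimal rate.

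For correlated sources over a MAC, the general coding theorems give only sufficient conditions. Cover, El Gamal and Salehi (CES) [5] treated a receiver that wants every source. Ahlswede and Han [6] allowed a transmitter to be a *helper*, whose source need not be reconstructed. Linear codes are known to be useful when only part of the data is wanted [7], [8]. Heidari, Shirani and Pradhan [9], [10] introduced additive common parts, such as $S_3=S_1+S_2$. They improved on the CES scheme over a channel that rewards the same relation among its inputs.

Kosut and Kliewer [11] related strong converses to edge removal, that is, to whether a link of negligible rate can change a capacity. Noorzad, Langberg and Effros [12] considered the two-user MAC with independent messages. There, a constant number of cooperation bits can increase the maximal-error sum-capacity, but a sublinear number cannot increase the average-error sum-capacity.

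In this work, we show that additive common parts can destroy the strong converse for a MAC with helpers. We know of no earlier failure of the strong converse under average error in a finite memoryless model with a single hop and a single receiver.

The construction has three layers.

1. As in [9], the channel rewards additive relations. This forces the encoders to be nearly affine.
2. The channel multiplies codewords letter by letter to form interference. The interference is aligned only if the codes carry a product of finite fields. The structure theorem behind this step is Theorem 2.
3. Alignment also requires a solution of $w^2+w=ab+c$ in each field, where $a,b,c$ depend on the source.

With one large field, the equation is solvable for half of the source blocks, and those blocks suffer no loss. No affine encoder makes it solvable nearly always.

A quadratic equation that is solvable half of the time was used by Kaced and Romashchenko [13] in the study of conditional information inequalities. The representation of a large field by coordinatewise products is due to Chudnovsky and Chudnovsky [14].

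Section II states the problem. Section III gives the example and the main theorem. Section IV describes the coding scheme, and Section V shows that no reliable scheme matches it. Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries and Problem Statement

### A. Notations

Logarithms are binary, and $h$ is the binary entropy function. All fields and algebras have characteristic two. Linearity, dimension and rank are over $\mathbb F_2$ unless stated otherwise. Vectors over $\mathbb F_q$ are multiplied coordinatewise.

For subspaces $X,Y$ of a commutative algebra, $XY$ is the span of the products $xy$, and $X^j$ is defined accordingly. Squaring is linear, so $X^{[2]}=\{x^2:x\in X\}$ is a subspace.

The trace of a finite field over $\mathbb F_2$ is denoted by $\mathrm{Tr}$. The form $\mathrm{Tr}(xy)$ is nondegenerate, and $w^2+w=x$ is solvable if and only if $\mathrm{Tr}(x)=0$.

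Some statements concern a sequence of objects with a parameter $N\to\infty$. A space is then *small* if its dimension is $o(N)$, and a subspace is *large* if its codimension is $o(N)$. We write $X\lesssim Y$ if $(X+Y)/Y$ is small.

### B. MAC with Correlated Helpers

Let $(S_1,\dots,S_4)$ be a finite memoryless source and $p(y|x_1,\dots,x_4)$ a finite memoryless MAC. In an $(n,m)$ code, transmitter $i$ maps $S_i^n$ to $X_i^m$, and the receiver estimates $S_1^n$ from $Y^m$. The rate is $R=nH(S_1)/m$. The error probability $P_e$ is averaged over the source and the channel. Randomized encoders do not help, since their randomness can be fixed.

**Definition 1.** For $0<\epsilon<1$, let $C_\epsilon$ be the supremum of all $R$ such that, for every large $m$, there is a code with rate at least $R$ and $P_e\le\epsilon$. Let $C=\inf_\epsilon C_\epsilon$. The *strong converse* holds if $C_\epsilon=C$ for all $\epsilon$.

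### C. Additive Common Parts

Let $\mathcal V$ be a finite set. Let $A=\mathrm{diag}(\alpha_v)_{v\in\mathcal V}$, where the $\alpha_v\in\mathbb F_q\setminus\{0,1\}$ have distinct minimal polynomials over $\mathbb F_2$. We take $S_1,S_2$ independent and uniform on $\mathbb F_q^{\mathcal V}$, and
$$S_3=S_1+S_2,\qquad S_4=S_1+AS_2. \tag{1}$$
The four sources are pairwise independent. Each of the triples $(S_1,S_2,S_3)$ and $(S_1,AS_2,S_4)$ consists of independent copies of the uniform binary additive source in [9, Example 1].

## III. A Four-User Setup

The channel is described by a directed graph. Its 101 nodes are $D,M,I_2,\dots,I_{100}$, with weights
$$d(D)=1,\qquad d(M)=6,\qquad d(I_j)=3j-1.$$
Each label in Table I gives one arrow. The labels are polynomials in $a,b,c,w$.

**Table I. Arrows**

| Tail | Head | Labels |
|---|---|---|
| $D$ | $M$ | $1,\ a,\ w$ |
| $I_2$ | $M$ | $1$ |
| $I_j$, for $2\le j\le 99$ | $I_{j+1}$ | $1,\ a,\ w$ |
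| $D$ | $I_3$ | $w^2+w+ab+c$ |

Informally, a node is a linear code. An arrow asks that multiplication by its label map the tail into the head.

The set $\mathcal V$ consists of 405 variables. Each variable $v$ has a node $\tau(v)$ as its type:

- each node has one variable of its own type, called its *mask*;
- each arrow has one variable $v$, whose type is the tail of the arrow, and $\mu_v$ denotes the label;
- four further variables $v_a,v_b,v_c,v'$ have type $D$, and one variable $v''$ has type $I_{100}$.

Put $d(v)=d(\tau(v))$. Let $d_0$ be the sum of $d(v)$ over the variables that are not masks.

Let $\Lambda=20000$. Fix pairwise disjoint subsets of $\{1,\dots,\Lambda\}$: a set $\Omega_\nu$ of size $d(\nu)$ for each node $\nu$, and a set $\Omega_*$ of size $300$. Their sizes sum to $15355$.

For $z\in(\mathbb F_q^\Lambda)^{\mathcal V}$ and $a,b,c,w\in\mathbb F_q^\Lambda$, define
$$f(z)=\Big(\big(z_v|_{\Omega_{\tau(v)}}\big)_{v\ne v',v''},\ \ (z_{v'}^2+z_{v''})|_{\Omega_*}\Big),$$
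$$\Gamma_\nu(a,b,c,w;z)=\sum_{v:\ \tau(v)=\nu}z_v+\sum_{\text{arrows }v\text{ into }\nu}\mu_v(a,b,c,w)\,z_v .$$
The map $\Gamma=(\Gamma_\nu)_\nu$ is linear in $z$.

**Example 1.** The source is (1). Transmitter $i$ sends $Z_i\in(\mathbb F_q^\Lambda)^{\mathcal V}$. Transmitter 1 also sends $W\in\mathbb F_q^\Lambda$, $U\in(\mathbb F_q^\Lambda)^{101}$ and $V\in\mathbb F_2^\Pi$. Let $a,b,c$ be the components of $Z_1$ indexed by $v_a,v_b,v_c$. The output is $Y=(Y',Y'',Y''')$, where
$$Y'=f(Z_1),\qquad Y''=U+\Gamma(a,b,c,W;Z_2).$$
The last component is $Y'''=V$ if
$$Z_3=Z_1+Z_2\quad\text{and}\quad Z_4=Z_1+AZ_2, \tag{2}$$
and $Y'''=0$ otherwise.

Set $R^*=(d_0+101\Lambda)\log q+\Pi$.

**Theorem 1.** *There are a power of two $q$, an integer $\Pi$ and a constant $\gamma>0$ for which Example 1 has the following properties.*

1. *For every large $m$, there is a code with rate $R^*-O(1/m)$ and $P_e\le 1/2$.*
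2. *Every code satisfies $(1-P_e)R\le R^*-\gamma+1/m$.*
3. *Suppose transmitter 1 may announce one bit to transmitters 3 and 4 before the block is sent. Then rate $R^*-O(1/m)$ is achievable with zero error.*

*In particular, $C\le R^*-\gamma<R^*\le C_{1/2}$, and the strong converse fails.*

## IV. A Structured Coding Scheme

We use two facts about curves.

- There is an absolute constant $c_0>0$ such that, for every $q$ and $g$, some curve of genus $g$ over $\mathbb F_q$ has at least $c_0g\log q$ rational points [15].
- A curve of genus $g$ has a place of degree $r$ whenever $2g+1\le q^{(r-1)/2}(q^{1/2}-1)$ [16, Corollary 5.2.10].

Fix $q$ so large that $c_0\log q\ge\Lambda+1$ and the elements $\alpha_v$ exist.

*Proof of Theorem 1, parts 1 and 3.* In this proof, dimensions are over $\mathbb F_q$.

**Codebook Generation.** Take a curve of genus $m$ with more than $\Lambda m$ rational points. Fix a rational point $P$ and a place $Q$ of degree $m$. The Riemann–Roch space $\mathcal L(G)$ has dimension $\deg G-m+1$ when $\deg G\ge2m-1$. Associate the following spaces with the nodes:
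$$M=\mathcal L\big((7m-1)P\big),\qquad I_j=\mathcal L\big(((3j+1)m-1)P-Q\big).$$
Let $D$ be a complement of $\mathcal L((3m-1)P-Q)$ in $\mathcal L((3m-1)P)$.

The space of node $\nu$ has dimension $d(\nu)m$. Evaluation at $Q$ is a bijection from $D$ to $\mathbb F_{q^m}$. All these spaces lie in $\mathcal L_*=\mathcal L((301m-1)P)$, which has dimension $300m$. Comparing pole orders gives
$$D+D^2+I_2\subset M,\qquad I_j+DI_j\subset I_{j+1}. \tag{3}$$

Evaluate the functions at $\Lambda m$ rational points other than $P$. A nonzero function in $\mathcal L_*$ has fewer than $301m$ zeros. Hence any $301m$ of the points contain an information set for each space. Since $15355+301\le\Lambda$, we can choose these information sets to be disjoint, one after another. Arrange the points into $m$ letters of length $\Lambda$. Place the information set of node $\nu$ in the positions $\Omega_\nu$, and that of $\mathcal L_*$ in the positions $\Omega_*$.

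**Encoding.** Let $n=\lfloor mR^*/H(S_1)\rfloor$, which exceeds $300m$. For each $v$, map the first $d(v)m$ symbols of source component $v$ to the space of node $\tau(v)$ by an $\mathbb F_q$-linear bijection. All four transmitters use these maps to form $Z_i^m$. Therefore (2) always holds.

Transmitter 1 has functions $a,b,c\in D$. Call the source block *good* if $\mathrm{Tr}((ab+c)(Q))=0$. This has probability $1/2$. For a good block, choose $w\in D$ such that $w^2+w+ab+c$ vanishes at $Q$, and send $W^m=w$. Otherwise send $W^m=0$.

For each node $\nu$, fix a complement of its space in $\mathbb F_q^{\Lambda m}$, and restrict $U_\nu^m$ to this complement. The remaining bits of $S_1^n$ are written into $U^m$ and $V^m$. They fit, because $Z_1^m,U^m,V^m$ together hold
$$\Big(d_0+\sum_\nu d(\nu)+\sum_\nu(\Lambda-d(\nu))\Big)m\log q+m\Pi=mR^*$$
bits.

**Decoding.** From $Y'^m$ the receiver finds $z_v$ for $v\ne v',v''$, and the function $z_{v'}^2+z_{v''}$. The value of this function at $Q$ determines $z_{v'}$, and then $z_{v''}$. So $Z_1^m$ is known. Also $Y'''^m=V^m$.

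For a good block, $w^2+w+ab+c\in I_2$. By (3), every $\Gamma_\nu$ then lies in the space of node $\nu$. Projecting $Y''^m$ onto the chosen complements gives $U^m$. This proves part 1.

For part 3, fix a source sequence $s$ whose addition leaves $a,b$ unchanged and changes $c(Q)$ by an element of trace one. Transmitter 1 announces whether the block is good. If it is not, transmitters 1, 3 and 4 add $s$ to their sequences. This preserves (1) and makes the block good. After reducing $n$ by one, a bit of $V^m$ can tell the receiver whether $s$ was added. ∎

## V. Improvement over All Reliable Schemes

We first reduce an arbitrary code to a family of subspaces. Put $\mathbb A=\mathbb F_q^{\Lambda m}$ and $N=m\log q$.

**Definition 2.** A *design* of length $m$ consists of $\mathbb F_2$-subspaces $\mathcal C_v\subset\mathbb A$, $v\in\mathcal V$, and one coset of each of $\mathcal C_{v_a},\mathcal C_{v_b},\mathcal C_{v_c}$. Let $a,b,c$ be independent and uniform on these cosets. The *value* of the design is
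$$\begin{aligned}\mathrm{val}={}&\sum_{v\ne v',v''}\min\{\dim\mathcal C_v,\ d(v)N\}+\min\{\dim(\mathcal C_{v'}^{[2]}+\mathcal C_{v''}),\ 300N\}\\&-\mathbb E\min_{w\in\mathbb A}\operatorname{rank}\Gamma(a,b,c,w;\cdot),\end{aligned}$$
where $\Gamma$ acts letter by letter on $\bigoplus_v\mathcal C_v$.

**Lemma 1.** *There is a bounded function $\eta$ on $[0,1]$, independent of $\Pi$, with $\eta(p)\to0$ as $p\to0$ and the following property. For every $(n,m)$ code, there are a design of length $m$ and $p\in[0,1]$ such that*
$$I(S_1^n;Y^m)\le\mathrm{val}+101\Lambda N+m\big(\eta(p)+(1-p)\Pi\big).$$

**Lemma 2.** *There is $\delta>0$ such that every design, of any length, has $\mathrm{val}\le(d_0-\delta)N$.*

These lemmas are proved in Appendices A and D.

*Proof of Theorem 1, part 2.* Let $\gamma=\frac12\delta\log q$. Neither $\gamma$ nor $\eta$ depends on $\Pi$. Choose $\Pi\ge1$ so large that $\eta(p)\le\gamma+p\Pi$ on $[0,1]$. The two lemmas give
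$$I(S_1^n;Y^m)\le m(R^*-\gamma). \tag{4}$$
Fano's inequality completes the proof. ∎

The proof of Lemma 2 rests on the following theorem, which is proved in Appendix C.

**Theorem 2.** *Consider a sequence of commutative graded $\mathbb F_2$-algebras $\mathcal R=\bigoplus_j\mathcal R_j$ with finite-dimensional components, elements $\ell\in\mathcal R_1$, and subspaces $E\subset\mathcal R_1$. Suppose that*
$$\dim E=N+o(N),\qquad \dim(E^2+\ell E)\le N+o(N),$$
*and that $\ell^{98}y^2\ne0$ for every nonzero $y\in E$. Then there are a large subspace $E'\subset E$, a product $K$ of finite fields with $\dim K=N+o(N)$, and a linear map $\varphi:E'\to K$ with small kernel, such that*
$$x,y,y'\in E',\quad xy=\ell y'\quad\Longrightarrow\quad\varphi(x)\varphi(y)=\varphi(y').$$

**Remark 1.** The closest results are the linear Kneser theorems for fields and algebras [17], which rely on invertible elements. Theorem 2 assumes none, and its hypotheses concern only degrees up to 100.

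The failure of the strong converse survives small channel noise.

**Corollary 1.** *Fix the parameters of Theorem 1. There is $\theta>0$ with the following property. Suppose a memoryless MAC on the same alphabets produces, for every input, the output of Example 1 with probability at least $1-\theta$. Then, for the source (1), $C_\epsilon>C$ for all $\epsilon>1/2$.*

*Proof.* Let $\beta(\theta)=h(\theta)+\theta\log|\mathcal Y|$. The noisy output has entropy at most $m\beta(\theta)$ given the noiseless one. Hence (4) gives $C\le R^*-\gamma+\beta(\theta)$.

In the scheme of Section IV, reserve $\lceil m(\beta(2\theta)+\theta)\rceil$ bits of $V^m$ for a random hash of $S_1^n$. The receiver decodes every sequence within Hamming distance $2\theta m$ of its observation, and keeps a result whose hash is consistent. There are at most $2^{m\beta(2\theta)}$ such sequences, and with probability $1-o(1)$ they include the noiseless output. So some hash gives $P_e\le1/2+o(1)$ at rate $R^*-\beta(2\theta)-\theta-o(1)$. Take $\theta$ small. ∎

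## VI. Conclusion

When one of four correlated sources is to be recovered over a MAC, the optimal rate can depend on the permitted error probability. It can also increase with a single bit of cooperation. The alphabets of the example are not optimized, and the proof gives no explicit value of $\gamma$. We have not settled the case of two or three transmitters, or the original CES problem, in which the receiver reconstructs every source.

## Appendix A. Proof of Lemma 1

We use the linearity test of Blum, Luby and Rubinfeld, with its Fourier analysis [18]. Let $x,y$ be independent uniform binary vectors. Suppose Boolean functions satisfy $g_1(x)+g_2(y)=g_3(x+y)$ with probability at least $1-p$. Let $\hat g_i$ be the Fourier transform of $(-1)^{g_i}$. By Cauchy–Schwarz and Parseval,
$$1-2p\le\sum_\lambda\hat g_1(\lambda)\hat g_2(\lambda)\hat g_3(\lambda)\le\max_\lambda|\hat g_1(\lambda)|.$$
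So, for some linear $\lambda$, the function $g_1$ differs from $\lambda$ plus a constant with probability at most $p$. Substitute this into the relation and fix a suitable value of $x+y$. Then $g_2$ differs from the same $\lambda$ plus a constant with probability at most $2p$.

Let $p_t$ be the probability that (2) fails at time $t$, and let $p$ be the average of the $p_t$. Let $k$ be the number of bits in one letter $Z_{i,t}$. Suppose $p_t<1/(8k)$. Applying the test to each bit of the first relation in (2) gives a linear map $\lambda_t$ and affine maps
$$\tilde Z_{i,t}=\lambda_t(S_i^n)+\text{const},\qquad i=1,2,$$
with $\Pr(Z_{i,t}\ne\tilde Z_{i,t})\le2kp_t$.

The second relation, with the independent arguments $S_1^n$ and $AS_2^n$, likewise gives a linear map $\lambda'_t$. Up to constants, $Z_{1,t}$ is close to $\lambda_t'(S_1^n)$ and $AZ_{2,t}$ is close to $\lambda_t'(AS_2^n)$, with the same bound. Affine maps that agree on more than half of their inputs are equal. Hence $\lambda_t'=\lambda_t$ and $A\lambda_t=\lambda_tA$. Since the $\alpha_v$ have distinct minimal polynomials, component $v$ of $\lambda_t$ depends only on component $v$ of the source.

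At the remaining times, put $\lambda_t=0$ and $\tilde Z_{i,t}=0$. For every $t$, the pairs $(Z_{1,t},Z_{2,t})$ and $(\tilde Z_{1,t},\tilde Z_{2,t})$ now differ with probability at most $8kp_t$. Each $\tilde Z_i^m$ is uniform on a coset of the same direct sum $\bigoplus_v\mathcal C_v$. These subspaces, with the cosets of $\tilde Z_1^m$, form a design.

Since $Z_1^m$, $W^m$ and $U^m$ are functions of $S_1^n$,
$$I(S_1^n;Y^m)\le H(f(Z_1^m))+101\Lambda N-H(\Gamma^m|S_1^n)+H(Y'''^m).$$
The last term is at most $m(h(p)+(1-p)\Pi)$.

Let $\beta_0(x)=h(\min\{x,1/2\})+x\log|\mathcal Y'\times\mathcal Y''|$. By Fano's inequality and concavity, replacing $Z_i$ by $\tilde Z_i$ changes each of the other two entropies by at most $m\beta_0(8kp)$. After the replacement, $H(f(\tilde Z_1^m))$ is at most the first line of the formula for $\mathrm{val}$. As $S_2^n$ is independent of $S_1^n$, the conditional entropy becomes $\mathbb E\operatorname{rank}\Gamma(a,b,c,W^m;\cdot)$. The lemma follows with $\eta(p)=h(p)+2\beta_0(8kp)$. ∎

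## Appendix B. Three Lemmas on Bilinear Maps

All spaces in this appendix are finite-dimensional.

**Lemma 3.** *Let $B:X\times Y\to Z$ be bilinear. Suppose $\mathbb E\operatorname{rank}B(x,\cdot)\le r$ for uniform $x\in X$. Then there are subspaces $X'\subset X$ and $Y'\subset Y$ with*
$$\operatorname{codim}X'+\operatorname{codim}Y'+\dim\operatorname{span}B(X',Y')\le11r+29.$$

*Proof.* Consider the trilinear form $\lambda(B(x,y))$ on $X\times Y\times Z^*$. Its analytic rank is $-\log\Pr(B(x,y)=0)$, which is at most $r$ by Jensen's inequality. By Lampert's theorem [19, Theorem 1.2], the form is a sum of at most $5r+4\log(r+1)+29$ terms. Each term is a linear form in one variable times a bilinear form in the other two. (Linear bounds of this kind were first proved by Adiprasito, Kazhdan and Ziegler and by Cohen and Moshkovitz; see [19].)

Let $X'$ and $Y'$ be the common kernels of the linear forms in $x$ and in $y$, respectively. The linear forms in $\lambda$ are vectors of $Z$, and their span contains $B(X',Y')$. ∎

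The next proof begins with the maximal-rank argument of Flanders [20].

**Lemma 4.** *Let $E\times X_0\to X_1$ and $E\times X_1\to X_2$ be bilinear maps with $x(yu)=y(xu)$ for all $x,y\in E$ and $u\in X_0$. Then some subspace $E'\subset E$ of codimension at most $2\dim X_1$ satisfies $E'(E'X_0)=0$.*

*Proof.* Extend scalars to the algebraic closure of $\mathbb F_2$. Choose $u_0\in X_0$ for which $x\mapsto xu_0$ has maximal rank. Its kernel $G_0$ has codimension at most $\dim X_1$.

For $y\in G_0$ and $u\in X_0$, we have $yu\in Eu_0$. Otherwise $u_0+su$ would give a larger rank for all but finitely many scalars $s$. Write $yu=zu_0$. For $x\in G_0$, it follows that $x(yu)=z(xu_0)=0$.

It remains to descend to $\mathbb F_2$. Call a pair $(G,H)$ of subspaces *null* if $G(HX_0)=0$. If $(G,H)$ and $(G',H')$ are null, so are $(G+G',H\cap H')$ and $(G\cap G',H+H')$. Hence the null pairs maximizing $\dim G+\dim H$ are closed under these operations. Exactly one of them has the largest $G$. This pair is Galois invariant, so it is defined over $\mathbb F_2$. By comparison with $(G_0,G_0)$, its codimensions sum to at most $2\dim X_1$. Take $E'=G\cap H$. ∎

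We identify an element of a commutative algebra with the operator of multiplication by it.

**Lemma 5.** *Let $K=\prod_tK_t$ be a product of finite fields, and let $X\subset K$ have codimension at most $r$. Let $T:K\to K$ be linear, with $\operatorname{rank}(Tx+xT)\le r$ for all $x\in X$. Then $\operatorname{rank}(T+\kappa)=O(r+1)$ for some $\kappa\in K$, with an absolute implied constant.*

*Proof.* Lemma 3 gives $X',Y'\subset K$ of codimension $O(r+1)$, and $Z$ of dimension $O(r+1)$, such that $T(xy)+xT(y)\in Z$ on $X'\times Y'$.

Call $t$ a *pivot* if some element of $Y'$ has its first nonzero component at $t$. The dimensions of the pivot fields sum to at least $\dim Y'$. Starting from zero, go through the pivots in increasing order, and add such an element whenever the current pivot component is zero. This produces $y_0\in Y'$ that is nonzero at every pivot. So the annihilator $Z_0$ of $y_0$ has dimension $O(r+1)$.

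Choose $\kappa$ with $T(y_0)+\kappa y_0\in Z_0$. For $x\in X'$,
$$(T+\kappa)(xy_0)=\big(T(xy_0)+xT(y_0)\big)+x\big(T(y_0)+\kappa y_0\big)\in Z+Z_0.$$
The subspace $X'y_0$ has codimension $O(r+1)$, which proves the claim. ∎

## Appendix C. Proof of Theorem 2

**Step 1: Bounding higher products.** The hypothesis implies that $\ell^j$ is injective on $E$ for $j\le98$. Let $E_0=E$. Given a large $E_k\subset E$, apply Lemma 4 to its action on
$$X_0=E_k,\qquad X_1=(E_k^2+\ell E_k)/\ell E_k,\qquad X_2=\mathcal R_3/\ell E_k^2.$$
The space $X_1$ is small. So there is a large $E_{k+1}\subset E_k$ with $E_{k+1}^3\subset\ell E_k^2$. Hence $E_{k+1}^j\subset\ell E_k^{j-1}$ for $j\ge3$.

Replace $E$ by $E_{20}$, and put $B_j=\sum_{i=1}^j\ell^{j-i}E^i$. For $2\le j\le21$, we have $B_j\subset\ell^{j-2}(E_0^2+\ell E_0)$. Thus $\dim B_j\le N+o(N)$ for $j\le21$.

**Step 2: Removing nilpotents.** Let $\mathcal N_j=\{x\in B_j:\ell x^4=0\}$. These are subspaces, and $E\mathcal N_j+\ell\mathcal N_j\subset\mathcal N_{j+1}$.

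We claim that $\mathcal N_j$ is small for $j\le21$. The subspace $E^*=\{y\in E:y^2\in\ell E\}$ is large, because $\ell E$ is large in $B_2$. For nonzero $y\in E^*$, write $y^2=\ell y'$ with $0\ne y'\in E$. Then
$$\ell(\ell^{j-1}y)^4=\ell^{4j-1}y'^2\ne0,$$
since $4j-1\le98$. So $\mathcal N_j$ meets the large subspace $\ell^{j-1}E^*\subset B_j$ only in zero, and the claim follows.

Apply Lemma 4 with $X_0=\bigoplus_{j\le20}\mathcal N_j$, $X_1=\bigoplus_{j\le21}\mathcal N_j$ and $X_2=\bigoplus_{j\le22}\mathcal R_j$. We obtain a large $E'\subset E$ with $E'^2\mathcal N_j=0$ for $j\le20$.

Let $B_j'=\sum_{i=1}^j\ell^{j-i}E'^i$. For $x\in B_j'$, the square $x^2$ lies in $E'^2\mathcal R$, so it annihilates $\mathcal N_1,\dots,\mathcal N_{20}$. This has two consequences.

- If $j\le19$ and $\ell x\in\mathcal N_{j+1}$, then $\ell x^3=0$, so $x\in\mathcal N_j$.
- If $j\le10$ and $x^2\in\mathcal N_{2j}$, then $x^4=0$, so $x\in\mathcal N_j$.

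Put $F_j=B_j'/(B_j'\cap\mathcal N_j)$. By the first consequence, multiplication by $\ell$ gives inclusions $F_1\subset\dots\subset F_{20}$. All these spaces have dimension $N+o(N)$. The products $F_i\times F_j\to F_{i+j}$ are commutative, associative and compatible with the inclusions. Every product below has total level at most 20. By the second consequence,
$$x\in F_{10},\ x^2=0\quad\Longrightarrow\quad x=0. \tag{5}$$

**Step 3: Separating the factors.** For $H\subset F_9$, let $H^\perp=\{g\in F_9:gH=0\}$. By (5), $F_9^\perp=0$. Take a maximal chain
$$0=G_0\subsetneq G_1\subsetneq\dots\subsetneq G_k=F_9$$
of subspaces of the form $H^\perp$. Put $H_t=G_t^\perp$, so that $G_t=H_t^\perp$. Then
$$g\in G_t\setminus G_{t-1},\quad h\in H_{t-1}\setminus H_t\quad\Longrightarrow\quad gh\ne0. \tag{6}$$
Indeed, $(H_t+\langle h\rangle)^\perp$ contains $G_{t-1}$ and is a proper subspace of $G_t$. By maximality it equals $G_{t-1}$.

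Let $H_t^+=\{x\in F_{10}:xG_t=0\}$, and define
$$n_t=\dim\frac{G_t\cap F_1}{G_{t-1}\cap F_1},\qquad n_t'=\dim\frac{H_{t-1}\cap F_1}{H_t\cap F_1},\qquad n_t''=\dim\frac{H_{t-1}^+}{H_t^+}.$$
We have $\sum n_t=\sum n_t'=\dim F_1$, $\sum n_t''\le\dim F_{10}$, and $n_t'\le n_t''$.

Also $n_t\le n_t''$. To see this, fix $h\in H_{t-1}\setminus H_t$. The map $g\mapsto gh$ sends $G_t\cap F_1$ into $H_{t-1}^+$. If $gh\in H_t^+$, then $g^2h=0$. So $gh=0$ by (5), and $g\in G_{t-1}$ by (6).

It follows that
$$\sum_{t:\ n_t'=0}n_t\le\sum_t(n_t''-n_t')=o(N).$$
Retain only the indices with $n_t,n_t'>0$. For each of them, choose $g_t\in G_t\setminus G_{t-1}$ and $h_t\in H_{t-1}\setminus H_t$, both in $F_1$. Put $e_t=g_th_t\ne0$. These elements have three properties.

*(a) If $x,x'\in F_8$ satisfy $xe_t\ne0$ and $x'e_t\ne0$, then $xx'e_t\ne0$.*

The element $xg_t$ annihilates $H_t$ but not $h_t$, so it lies in $G_t\setminus G_{t-1}$. Likewise $x'h_t\in H_{t-1}\setminus H_t$. Apply (6).

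*(b) The spaces $e_tF_3\subset F_5$ are linearly independent.*

For $s<t$ we have $g_sh_t=0$, so $e_se_t=0$. Suppose $\sum z_t=0$ with $z_t\in e_tF_3$. Multiplying by $z_t$ gives $z_t^2=0$, so $z_t=0$.

*(c) For $g\in G_t\cap F_1$, we have $ge_t=0$ if and only if $g\in G_{t-1}$.*

The element $e_t$ lies in $H_{t-1}$. It is not in $H_t$, since $g_te_t=0$ would give $e_t^2=0$. Apply (6).

By (c), $\dim e_tF_1\ge n_t$. By (b), the nonnegative numbers $\dim e_tF_3-n_t$ sum to $o(N)$. Hence we may also discard the indices with $\dim e_tF_3\ge2\dim e_tF_1$. The remaining $n_t$ still sum to $N-o(N)$.

**Step 4: Constructing the fields.** This step is a ratio-set argument, as in sum-product theory [21]. Fix a retained $t$. For $j\le18$, let
$$\bar F_j=F_j/\{x\in F_j:xe_t=0\}.$$
These spaces are nested and inherit the products. By (a), a product of two nonzero elements of $\bar F_8$ is nonzero. With $d=\dim\bar F_1$, we have $\dim\bar F_3<2d$.

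A *fraction of level $j\le4$* is a pair $u/v$ with $u,v\in\bar F_j$ and $v\ne0$. Declare $u/v\sim u'/v'$ if $uv'=u'v$. This relation is transitive: from $u/v\sim u'/v'\sim u''/v''$ we get $v'(uv''+u''v)=0$, and $v'$ can be cancelled.

Every fraction $u/v$ of level two is equivalent to one of level one. Indeed, the map $(u',v')\mapsto uv'+u'v$ from $\bar F_1\times\bar F_1$ to $\bar F_3$ has a nonzero kernel. Any nonzero element of this kernel has $v'\ne0$.

So the classes of level-one fractions are closed under the usual sum and product. They form a finite field $K_t$, since each field axiom is an identity between fractions of level at most four.

Let $s=2d-\dim\bar F_2\ge1$. The same kernel count, now with target $\bar F_2$, shows that each class has at least $2^s-1$ representatives of level one. Hence
$$|K_t|\le\frac{2^d(2^d-1)}{2^s-1}<2^{2d-s+1}.$$
As $|K_t|$ is a power of two, $\dim K_t\le\dim\bar F_2\le\dim e_tF_3$.

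Fix a nonzero $v\in\bar F_1$, and let $\varphi_t(y)$ be the class of $yv/v$, for $y\in F_1$. This map is linear, with kernel $\{y:ye_t=0\}$. If $x,y,y'\in F_1$ and $xy=y'$, then $\varphi_t(x)\varphi_t(y)=\varphi_t(y')$.

Let $K=\prod_tK_t$ and $\varphi=(\varphi_t)_t$, over the retained indices. By (b), $\dim K\le N+o(N)$. By (c), $\ker\varphi\cap G_t=\ker\varphi\cap G_{t-1}$ for every retained $t$. So $\dim\ker\varphi$ is at most the sum of the discarded $n_t$, which is $o(N)$. Composing $\varphi$ with the quotient map $E'\to F_1$ proves the theorem. ∎

## Appendix D. Proof of Lemma 2

Suppose the lemma is false. Concatenating independent copies of a design does not decrease $\mathrm{val}/N$. So there is a sequence of designs with $N\to\infty$ and $\mathrm{val}\ge d_0N-o(N)$. Let $w=w(a,b,c)$ attain the minimum in Definition 2. Denote the code of each mask by the name of its node.

**Step 1: Consequences of near equality.** The masks contribute $\sum_\nu\dim\nu$ to the rank of $\Gamma$. The rest is the rank of the induced map $\bar\Gamma$ from the other variables to $\bigoplus_\nu\mathbb A/\nu$. Therefore
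$$\begin{aligned}d_0N-\mathrm{val}={}&\sum_\nu\big(\dim\nu-d(\nu)N\big)^++\sum_v\big(d(v)N-\dim\mathcal C_v\big)^+\\&+\big(300N-\dim(\mathcal C_{v'}^{[2]}+\mathcal C_{v''})\big)^++\mathbb E\operatorname{rank}\bar\Gamma,\end{aligned}$$
where the second sum omits the masks, $v'$ and $v''$. Every term is nonnegative, so every term is $o(N)$.

The block of $\bar\Gamma$ from $\mathcal C_v$ to $\mathbb A/\tau(v)$ is the quotient map. Hence $\mathcal C_v\lesssim\tau(v)$. For each $v$ in the second sum, the dimension bounds also give $\tau(v)\lesssim\mathcal C_v$. In particular,
$$\dim D=N+o(N),\qquad\dim I_2=5N+o(N),\qquad\dim M\le6N+o(N).$$
For an arrow from $\nu$ to $\nu'$ with label $\mu$, the corresponding block gives
$$\mathbb E\dim\frac{\mu(a,b,c,w)\,\nu+\nu'}{\nu'}=o(N). \tag{7}$$
Finally, $\dim(D^{[2]}+I_{100})\ge300N-o(N)$, while $\dim I_{100}\le299N+o(N)$. Therefore
$$X\lesssim I_{100}\quad\Longrightarrow\quad\{y\in D:y^2\in X\}\text{ is small}. \tag{8}$$

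**Step 2: An exact algebra.** The arrows labeled $1$ give $D+I_2\lesssim M$ and $I_j\lesssim I_{j+1}$.

The sum of two independent copies of $a$ is uniform on $\mathcal C_{v_a}$. So, by (7) and subadditivity of rank, Lemma 3 applies to the arrows labeled $a$. It gives large subspaces $I_j'\subset I_j$ and a large subspace $E\subset D$, which we may take inside $\mathcal C_{v_a}\cap\mathcal C_{v_b}$, with
$$E^2\lesssim M,\qquad EI_j'\lesssim I_{j+1}\quad(2\le j\le99). \tag{9}$$
The squares of elements of $E\cap I_3'$ lie in $EI_3'\lesssim I_{100}$. By (8), $E\cap I_3$ is small, and so is $E\cap I_2$. Counting dimensions gives
$$M\lesssim E+I_2. \tag{10}$$

Let $J=I_2'$ and $\bar E=E+\langle1\rangle$. We claim that, after replacing $E$ by a large subspace,
$$\bar E^kJ\lesssim I_{k+2}\qquad(0\le k\le98). \tag{11}$$
This holds for $k\le1$. Suppose it holds for some $1\le k\le97$. Apply Lemma 4 to the action of $E$ on
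$$X_0=\bar E^{k-1}J,\qquad X_1=(\bar E^kJ+I_{k+2}')/I_{k+2}',\qquad X_2=\mathbb A/EI_{k+2}'.$$
The space $X_1$ is small. So some large $E_1\subset E$ satisfies $E_1^2\bar E^{k-1}J\subset EI_{k+2}'\lesssim I_{k+3}$. Since $\bar E_1^{k+1}=\bar E_1^k+E_1^{k+1}$, the claim holds for $k+1$ with $E_1$ in place of $E$.

Put $J_0=J\cap\bar E^2$. Define the graded algebra
$$\mathcal R=\bigoplus_{j\ge0}\bar E^j/\bar E^{j-2}J_0,$$
where the denominator is zero for $j<2$. Let $\ell\in\mathcal R_1$ be the vector $1$. As $\bar E^2+J\lesssim M$, we have $\dim\mathcal R_2\le N+o(N)$.

By (8) and (11), the linear map $y\mapsto\ell^{98}y^2\in\mathcal R_{100}$ has a small kernel on $E$. Apply Theorem 2 to a complement of this kernel. We obtain $E'$, $K$ and $\varphi$ such that
$$x,y,y'\in E',\quad xy+y'\in J\quad\Longrightarrow\quad\varphi(x)\varphi(y)=\varphi(y'). \tag{12}$$

**Step 3: Transferring multiplication to $K$.** Choose a linear map $\psi:K\to E'$ such that $\varphi\psi$ is the identity on $\varphi(E')$. Both $\varphi\psi$ and $\psi\varphi$ differ from the identity by rank $o(N)$.

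Extend $\varphi$ to a linear map $\pi:\mathbb A\to K$ that vanishes on a complement of $E'\cap I_3$ in $I_3$. Then $\pi(I_3)$ and $\pi(I_2)$ are small. By (10), $(\mathrm{id}+\psi\pi)M\lesssim I_2$.

For $z\in\mathbb A$, define an operator $[z]$ on $K$ and a defect $\partial(z)$ by
$$[z]=\pi\circ z\circ\psi,\qquad\partial(z)=\dim\frac{zD+M}{M}+\dim\frac{zI_2+I_3}{I_3}.$$
The map $z\mapsto[z]$ is linear. All $o(N)$ terms below are uniform in the elements involved.

We have $[zz']+[z][z']=\pi z(\mathrm{id}+\psi\pi)z'\psi$. Following the image of this map through $D$, $M$, $I_2$ and $I_3$ gives
$$\operatorname{rank}\big([zz']+[z][z']\big)\le\partial(z)+\partial(z')+o(N). \tag{13}$$

Let $x\in E'$. By (9), $\partial(x)=o(N)$. By (9) and (10), $xy\in E'+J$ for all $y$ in a large subspace of $E'$. For such $y$, (12) gives $\pi(xy)+\varphi(x)\varphi(y)\in\pi(J)$. Hence
$$\operatorname{rank}\big([x]+\varphi(x)\big)=o(N). \tag{14}$$

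**Step 4: The trace obstruction.** Since $wx=xw$, (13) and (14) show that the commutator of $[w]$ with each element of $\varphi(E')$ has rank at most $2\partial(w)+o(N)$. By Lemma 5, there is $\kappa\in K$ with
$$\operatorname{rank}([w]+\kappa)=O(\partial(w))+o(N).$$
By (13), a bound of the same form holds for $[w^2+w]+\kappa^2+\kappa$.

Define
$$\rho(z)=\min_{\kappa\in K}\operatorname{rank}\big([z]+\kappa^2+\kappa\big).$$
This function is subadditive, because $\kappa\mapsto\kappa^2+\kappa$ is linear. By (7), $\mathbb E\,\partial(w)=o(N)$. The arrow from $D$ to $I_3$ gives $\mathbb E\operatorname{rank}[w^2+w+ab+c]=o(N)$. Therefore
$$\mathbb E\,\rho(ab+c)=o(N).$$

Fix $x,y\in E'$. Shifting $a$ by $x$, or $b$ by $y$, preserves the distribution of $(a,b,c)$. Moreover,
$$xy=\sum_{i,j\in\{0,1\}}\big((a+ix)(b+jy)+c\big).$$
So $\rho(xy)=o(N)$ for *every* $x,y\in E'$. By (13) and (14), there is $\kappa\in K$ such that multiplication by $\varphi(x)\varphi(y)+\kappa^2+\kappa$ has rank $o(N)$.

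This element is nonzero in every field $K_t$ in which $\mathrm{Tr}(\varphi_t(x)\varphi_t(y))=1$. Hence
$$\sum_t\dim K_t\cdot\mathbf 1\{\mathrm{Tr}(\varphi_t(x)\varphi_t(y))=1\}=o(N)\qquad\text{for all }x,y\in E'. \tag{15}$$

The codimensions of the spaces $\varphi_t(E')\subset K_t$ sum to at most $\operatorname{codim}\varphi(E')=o(N)$. So the fields with $\dim\varphi_t(E')>\frac12\dim K_t$ have total dimension $N-o(N)$. In each of them, the nondegenerate trace form cannot vanish on $\varphi_t(E')\times\varphi_t(E')$. A nonzero bilinear form over $\mathbb F_2$ equals one with probability at least $1/4$. Thus the left side of (15), averaged over uniform $x,y\in E'$, is at least $N/4-o(N)$. This is a contradiction. ∎

## References

[1] G. Dueck, "The strong converse of the coding theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 6, 1981.

[2] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 7, 1982.

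[3] R. Ahlswede, P. Gács and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrsch. Verw. Gebiete*, vol. 34, 1976.

[4] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[5] T. M. Cover, A. El Gamal and M. Salehi, "Multiple access channels with arbitrarily correlated sources," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[6] R. Ahlswede and T. S. Han, "On source coding with side information via a multiple-access channel and related problems in multi-user information theory," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[7] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[8] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[9] M. Heidari, F. Shirani and S. S. Pradhan, "New sufficient conditions for multiple-access channel with correlated sources," arXiv:1603.05274.

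[10] M. Heidari and S. S. Pradhan, "Structured mappings and conferencing common information for multiple-access channels," arXiv:1905.04760.

[11] O. Kosut and J. Kliewer, "Strong converses are just edge removal properties," arXiv:1706.08172.

[12] P. Noorzad, M. Langberg and M. Effros, "Negligible cooperation: Contrasting the maximal- and average-error cases," arXiv:1911.10449.

[13] T. Kaced and A. Romashchenko, "Conditional information inequalities for entropic and almost entropic points," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[14] D. V. Chudnovsky and G. V. Chudnovsky, "Algebraic complexities and algebraic curves over finite fields," *J. Complexity*, vol. 4, 1988.

[15] N. D. Elkies, E. W. Howe, A. Kresch, B. Poonen, J. L. Wetherell and M. E. Zieve, "Curves of every genus with many points, II: Asymptotically good families," *Duke Math. J.*, vol. 122, 2004.

[16] H. Stichtenoth, *Algebraic Function Fields and Codes*, 2nd ed. Springer, 2009.

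[17] C. Lecouvey, "Plünnecke and Kneser type theorems for dimension estimates," arXiv:1109.0134; V. Beck and C. Lecouvey, "Additive combinatorics methods in associative algebras," arXiv:1504.02287.

[18] M. Blum, M. Luby and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. System Sci.*, vol. 47, 1993; M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi and M. Sudan, "Linearity testing in characteristic two," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[19] A. Lampert, "Slice rank and analytic rank for trilinear forms," arXiv:2404.19704.

[20] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

[21] J. Bourgain, N. Katz and T. Tao, "A sum-product estimate in finite fields, and applications," *Geom. Funct. Anal.*, vol. 14, 2004.
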